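# The Price of Smoothing from Two Approximate Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Smoothing Machine trains a forward filter and a backward filter separately, then predicts each label from their two messages. We ask how large its regret can be when the filters have one-step log-loss regret $\rho$. Consider latent chains with $n$ states whose labels are masked independently with probability $\eta\le1/2$. For large $n$ and $n^{-1/20}\le\rho\le\eta/\log n$, we prove that the worst-case log-loss regret of the best combiner is $\Theta(\sqrt{\eta\rho\log n})$. The lower bound uses a stationary chain that is observable in both directions. The upper bound holds for every $\rho$ and all recursive filters, without mixing or observability, provided the combiner is unrestricted and may depend on time. We give two further examples at $\eta=1/2$. One has regret $\rho^{1/2+\epsilon}$ in squared and zero-one loss, on an alphabet depending only on $\epsilon$. The other has log-loss regret $\rho^{19/20}$ with only $O(\log^3(1/\rho))$ states.

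## 1 INTRODUCTION

Exact forward and backward messages determine the exact smoother of a latent chain. Learned messages are approximate, and each is trained to predict in one direction only. A filter may therefore discard information that matters little for prediction but a great deal for smoothing.

The Smoothing Machine (SMACH) of Sun et al. [2016a] learns both filters as Predictive State Inference Machines [Sun et al., 2016b] and then learns a combiner. Under Lipschitz assumptions, their Theorem 5.2 bounds the excess smoothing risk by $O(\epsilon_m+\epsilon_v+\delta_m+\delta_v)$. Here $\epsilon_m,\epsilon_v$ bound the risks of the learned filters, and $\delta_m,\delta_v$ are the risks of the exact filters. On a noisy system this bound stays positive even when learning is perfect. The natural improvement would be a bound proportional to the filters' *excess* risk. We show that this is impossible in general, and we find the correct rate for masked labels.

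Earlier work does not answer this question. Sharan et al. [2018] and Han et al. [2024] control one-sided prediction in hidden Markov models without mixing, using the fact that the past carries at most $\log n$ nats about the future. Nguyen et al. [2016] analyze two-filter smoothers whose filters are particle approximations. The area theorem for erasures [Ashikhmin et al., 2004] and its Gaussian counterparts [Guo et al., 2005, Weissman, 2010] relate filtering loss to smoothing loss *averaged over noise levels*. Cai and Shi [2026] ask the reverse question, whether good masked prediction identifies the joint law. We know of no earlier sharp bound for arbitrary recursive filters at a fixed noise level.

Our results are the following. (1) Under masking at rate $\eta\le 1/2$, filters of regret $\rho$ can force smoothing regret $\Omega(\sqrt{\eta\rho\log n})$, for large $n$ and $n^{-1/20}\le\rho\le\eta/\log n$. (2) At $\eta=1/2$, exponents arbitrarily close to $1/2$ occur with fixed alphabets and with squared or zero-one loss. (3) At $\eta=1/2$, a polynomial loss occurs with polylogarithmically many states, so even a bound $\mathrm{poly}(n)\,\rho$ is false. (4) No pair of recursive filters does worse than the rate in (1), up to a constant, if the combiner is unrestricted.

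## 2 PRELIMINARIES

A trajectory has labels $a_t$, latent states $s_t$ and observations $x_t$, for $1\le t\le T$. In an *$n$-state chain*, $z_t=(a_t,s_t)$ is a time-homogeneous Markov chain with at most $n$ values, where $n\ge2$. Given the chain, the observations are independent with laws $P(x_t\mid z_t)$. All alphabets are finite and logarithms are natural. We write $\nu=\log n$, and $x_{-t}$ for all observations except $x_t$.

**Definition (Noisy sensor)** Let $0<\eta\le1/2$. The sensor is *$\eta$-noisy* if there is a distribution $\mu$ with $P(x\mid z)\ge\eta\mu(x)$ for all $x,z$.

Such a sensor returns an independent sample from $\mu$ with probability $\eta$. These failures need not be detectable. Our lower bounds use the simplest case.

**Definition (Masking)** The sensor *masks at rate $\eta$* if $x_t=a_t$ with probability $p=1-\eta$, and $x_t={?}$ otherwise. We write $E$ for the set of revealed positions and $a_E$ for their labels.

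## 3 FILTERS AND REGRET

A pair of *recursive filters* computes
$$m_{t+1}=F_t(m_t,x_t),\qquad v_t=F'_t(v_{t+1},x_t)$$
from constants $m_1$ and $v_{T+1}$. The maps and message spaces are arbitrary, so this covers every pair of filters that SMACH can return. Their regrets are
$$\rho_f=\frac1T\sum_t I(x_t;x_{1:t-1}\mid m_t),\qquad \rho_b=\frac1T\sum_t I(x_t;x_{t+1:T}\mid v_{t+1}).$$
These are the excess log losses of the best one-step predictions from the messages.

A *combiner* predicts $a_t$ by any function of $(t,m_t,v_{t+1},x_t)$. The excess log loss of the best combiner over the exact smoother $P(a_t\mid x_{1:T})$ is
$$R=\frac1T\sum_t I(a_t;x_{1:T}\mid m_t,v_{t+1},x_t).$$
A lower bound on $R$ applies to every hypothesis class for the combiner and any amount of training data. We also use the leave-one-out regret
$$R^\circ=\frac1T\sum_t I(x_t;x_{-t}\mid m_t,v_{t+1}).$$
Under masking, conditioning on whether $t$ is revealed gives
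$$\frac R\eta=\frac{R^\circ}p=\frac1T\sum_t I(a_t;x_{-t}\mid m_t,v_{t+1}).\tag{1}$$

## 4 CONSTRUCTIONS

### 4.1 THE FORBIDDEN-LETTER CHAIN

A block consists of $J$ segments of length $B$, so its length is $K=JB$. Fix $w_0=w_J=1$, and draw $w_1,\dots,w_{J-1}$ independently and uniformly from $[N]$. Each position $t$ has a table $\psi_t:[N]^2\to[q]$. Given $w$, the labels are independent, and
$$a_t\ \text{ is uniform on }\ [q]\setminus\{\psi_t(w_{j-1},w_j)\}\quad\text{for } t \text{ in segment } j.$$
The chain emits independent blocks. Its latent state is the position in the block together with the current pair $(w_{j-1},w_j)$.

For random tables, a wrong path survives a revealed label with probability $e^{-\lambda}$, where $\lambda=\log\frac q{q-1}$. We choose $\log N\approx p\lambda B$, so each segment reveals about as much information as it creates. The observations of a whole block are then only $O(\log N)$ nats away from independence, which leaves little for a filter to gain. Yet they usually determine $w$, so the smoother gains $\lambda$ on each masked label.

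This works as long as the fluctuations in revealed information, of size $\lambda\sqrt{\eta K}$, stay below $\log N$. That constraint produces the square root.

### 4.2 ONE FORGOTTEN LABEL

In the other two examples $\eta=1/2$. The first label is a uniform secret $\theta$, and the remaining labels are *shares* of it. The filters are
$$m_t=x_{2:t-1},\qquad v_t=x_{t:T}.\tag{2}$$
Only the forward filter forgets anything, and it forgets only $x_1$. By the chain rule,
$$\rho_b=0,\qquad T\rho_f=I(x_1;x_{2:T})\le H(\theta).\tag{3}$$

**Polynomial shares.** Take a complete $(2r+1)$-ary tree of depth $d$ and a prime $q>2r+1$. The root holds $\theta\in\mathbb F_q$. A node holding $y$ draws a uniform polynomial of degree at most $r$ with constant term $y$, and gives its children the values at $1,\dots,2r+1$. The shares are the leaf values, from left to right.

**Branching shares.** Take $\theta\in\{0,1\}$ and a random tree whose root has height $d$. Each node of positive height has an independent geometric number of children, on $\{0,1,\dots\}$ with mean $14$. The root is *active* exactly when $\theta=1$. Children of active nodes are independently active with probability $1/4$, and children of inactive nodes are inactive. Each node of height zero, called a *leaf*, draws a bit. The bit is fair if the leaf is inactive, and equals $1$ with probability $(1+\sqrt{2/7})/2$ if it is active. The shares spell out a depth-first traversal of the tree.

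The active nodes on a path from the root form an initial segment. The traversal therefore needs only two counters, in place of a stack with exponentially many configurations.

### 4.3 DISCUSSION

The first construction is a nonlinear unit-memory code [Lee, 1976], and its analysis is related to the information-debt walk for streaming codes [Su et al., 2022]. Forbidding a single letter makes the evidence from each revealed label both small and constant in size. The polynomial shares are the scheme of Shamir [1979], composed along a formula as in Benaloh and Leichter [1988]. The branching shares use an asymmetric broadcast process below the Kesten–Stigum bound [Mossel, 2001, Janson and Mossel, 2004]. Chen and Wang [2026] use sharp decoding transitions of random codes for a different purpose, namely query lower bounds for diffusion samplers.

## 5 THEORETICAL ANALYSIS

We state the lower bounds first and then the matching upper bound. All proofs are in the Appendix. Implicit constants are absolute unless they carry a subscript.

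**Theorem 5.1.** *Let $n$ be sufficiently large, $0<\eta\le1/2$ and $n^{-1/20}\le\rho\le1$. There are a horizon $T$ and a stationary $n$-state chain, masked at rate $\eta$, for which constant filters satisfy $\rho_f+\rho_b\le\rho$ and*
$$R=\Omega\big(\min\{\eta,\ \sqrt{\eta\rho\log n}\}\big).$$
*The chain is forward and backward 1-observable in the sense of Sun et al. [2016a]. For $k$-step features of norm at most one, constant predictive states also have excess risk $O_k(\rho)$ in SMACH's squared filtering objectives.*

Thus the example applies to SMACH's own training criterion. Its observability maps are injective but poorly conditioned, which the definition permits. Its alphabet grows as $\rho$ decreases. The next result shows that neither this growth nor the choice of log loss is responsible for the exponent.

**Theorem 5.2.** *Mask at rate $1/2$ and fix $\epsilon>0$. For all sufficiently small $\rho$, there are a horizon, a chain with $O_\epsilon(1)$ labels and $\rho^{-O_\epsilon(1)}$ states, and filters with $\rho_f\le\rho$ and $\rho_b=0$, such that every combiner has excess risk at least $\rho^{1/2+\epsilon}$. This holds for log loss, zero-one loss, and squared loss on one-hot labels.*

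Both theorems use polynomially many states in $1/\rho$, so they leave room for a bound such as $n^{100}\rho$. The branching shares exclude it.

**Theorem 5.3.** *Mask at rate $1/2$. For all sufficiently small $\rho$, there are a horizon, a chain with six labels and $O(\log^3(1/\rho))$ states, and filters with $\rho_f\le\rho$ and $\rho_b=0$, such that $R\ge\rho^{19/20}$.*

The upper bound rests on two lemmas. The first says that the one-step regret of a recursive filter pays for everything it forgets about the entire future.

**Lemma 5.4.** *There are $d_t\ge0$ with $\sum_t d_t=T\rho_f$ such that, for all $i<j$,*
$$I(m_i,x_{i:j-1};\,x_{j:T}\mid m_j)\le\sum_{t=i}^{j-1}d_t.$$
*The time-reversed statement holds for the backward filter.*

The second limits how many positions can benefit from the same piece of information.

**Lemma 5.5.** *Consider an $n$-state chain with an $\eta$-noisy sensor. Let $A=[i,j]$ have length at most $L$, where $L\ge1/\eta$. Let $U,Y$ be functions of $z_i$, $z_j$ and the observations outside $A$. Then $g=I(U;x_A\mid Y)$ is at most $2\nu$, and*
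$$\sum_{t\in A}I(U;x_t\mid x_{A\setminus t},Y)=O\big(\sqrt{L/\eta}\;\nu^{1/3}g^{2/3}\big).$$

We apply Lemma 5.5 at every dyadic scale, since both messages change with the position being predicted. The exponent $2/3$ exceeds $1/2$, so the contributions of the scales form a geometric series.

**Theorem 5.6.** *For every $n$-state chain with an $\eta$-noisy sensor, every $T$, and all recursive filters with $\rho_f+\rho_b\le\rho$,*
$$R^\circ=O\big(\sqrt{\rho\log n/\eta}\big).$$
*In particular, $R=O(\sqrt{\eta\rho\log n})$ under masking at rate $\eta$.*

Theorems 5.1 and 5.6 match for $n^{-1/20}\le\rho\le\eta/\log n$. We can also express the upper bound in SMACH's squared losses.

**Corollary 5.7.** *Suppose the sensor of an $n$-state chain is a matrix $W(x\mid a)$ with positive entries and linearly independent rows. Suppose the features predicted by $m_t$ and by $v_{t+1}$ each include the one-hot encoding of $x_t$. Then the best combiner has excess squared loss, on one-hot labels,*
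$$O_W\Big(\sqrt{\big((\epsilon_m-\delta_m)+(\epsilon_v-\delta_v)\big)\log n}\Big).$$

For these sensors the Bayes errors are subtracted rather than added, and neither observability nor a Lipschitz assumption is needed.

## 6 CONCLUSION

For masked labels and $n^{-1/20}\le\rho\le\eta/\log n$, the worst-case log-loss cost of smoothing from two filters of regret $\rho$ is $\Theta(\sqrt{\eta\rho\log n})$. Three questions remain open. We have not determined the rate for smaller $\rho$, where Theorem 5.3 gives a partial answer. For zero-one loss and polynomially many states, Theorems 5.2 and 5.6 with Pinsker's inequality only place the exponent of $\rho$ between $1/4$ and $1/2$. Finally, our upper bound concerns the information in the messages and does not give an efficient way to learn the combiner.

## APPENDIX

### A PROOF OF THEOREM 5.1

**Parameters.** Replacing $\rho$ by $\min\{\rho,10^{-7}\}$ changes the claim only by a constant, so assume $\rho\le10^{-7}$. Put
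$$\alpha=\min\{1,\sqrt{\rho\nu/\eta}\},\qquad q=1+\big\lceil100\sqrt{\eta/(\rho\nu)}\big\rceil,\qquad\lambda=\log\frac q{q-1}.$$
Since $1/q\le\lambda\le1/(q-1)$ and $\alpha\ge\sqrt\rho$,
$$\frac\alpha{102}\le\lambda\le\frac1{100}\sqrt{\rho\nu/\eta},\qquad\rho\le\frac\lambda{10}.$$
Use the construction of Section 4.1 with
$$B=\Big\lceil\frac\nu{3p\lambda}\Big\rceil,\qquad\ell=p\lambda B,\qquad N=\lfloor e^\ell\rfloor,\qquad J=\Big\lceil\frac{10\ell}{\rho B}\Big\rceil.$$
Then $\nu/3\le\ell\le\nu/3+1$, $\;50\le J\le11n^{1/20}$, and $10\ell/\rho\le K\le11\ell/\rho$. Consequently
$$V:=\lambda^2p\eta K\le 11\nu\ell/10^4\le\ell^2/256.$$
Also $q\le102n^{1/40}$, so $KN^2(q+1)\le n$ for large $n$.

**Choosing the tables.** Consider one block, and let $e_j$ be the number of revealed positions in segment $j$. Call $E$ *balanced* if $|\sum_{i\le j}(\lambda e_i-\ell)|\le\ell/4$ for every $j$. By Kolmogorov's inequality, this fails with probability at most $16V/\ell^2\le1/16$.

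Call a set of revealed labels *ambiguous* if some path $w'\ne w$ forbids none of them. For fixed tables and fixed $E$, let
$$u(E)=\frac1K\sum_t\Pr(a_{E\setminus t}\text{ is ambiguous}).$$

Draw all table entries independently and uniformly, and fix a balanced $E$ and a position $t$. A path witnessing ambiguity differs from $w$ on some maximal run of $l$ consecutive indices. There are at most $J^2$ runs, and at most $N^l\le e^{l\ell}$ assignments to a run of length $l$.

On the $l+1$ segments touching the run, the wrong path uses table entries that are independent of $(w,a)$. It survives these segments with probability at most $e^{-(l+1)\ell+\ell/2+\lambda}$. Since $e^\lambda\le2$, a union bound gives $\mathbb E_\psi u(E)\le2J^2e^{-\ell/2}$. Hence
$$\Pr_\psi\big(u(E)>1/J\big)\le2J^3e^{-\ell/2}=O(n^{3/20-1/6})=o(1).$$
We can therefore fix tables for which the event
$$\mathcal G=\{E\text{ is balanced and }u(E)\le1/J\}$$
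has probability at least $3/4$.

If $a_{E\setminus t}$ is unambiguous, it determines $w$, and $a_t$ is then uniform on $q-1$ letters. Thus, within a block,
$$\frac1K\sum_tH(a_t\mid x_{-t})\le\log q-\tfrac34(1-1/J)\lambda\le\log q-\lambda/2.\tag{4}$$

**The observations are nearly independent.** For a fixed set $E$, define
$$D(E)=|E|\log q-H(a_E)=\lambda|E|-(J-1)\log N+H(w\mid a_E).$$
On $\mathcal G$ we have $\lambda|E|\le J\ell+\ell/4$. Ambiguity of $a_E$ implies ambiguity of every $a_{E\setminus t}$, so also $H(w\mid a_E)\le u(E)J\ell\le\ell$. Since $\log N\ge\ell-1/N$, it follows that $D\le3\ell$ on $\mathcal G$.

For $t\notin E$,
$$D(E\cup t)-D(E)=\log q-H(a_t\mid a_E)\in[0,\lambda].$$
The Efron–Stein inequality gives $\operatorname{Var}D\le V$. Therefore $\frac34(\mathbb ED-3\ell)_+^2\le V$, and
$$\mathbb ED\le4\ell\le0.4\rho K.\tag{5}$$
Subadditivity of entropy gives $p\sum_t(\log q-H(a_t))\le\mathbb ED$, so
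$$\frac1K\sum_tH(a_t)\ge\log q-\rho.\tag{6}$$

**Stationarity.** Start the sequence of blocks at a uniformly random phase $U$, and let $T\to\infty$ with the other parameters fixed. Given $U$, the trajectory meets at most $T/K+2$ independent blocks. For constant filters, (5) and the monotonicity of $D$ give
$$T\rho_f=T\rho_b=\sum_tH(x_t)-H(x_{1:T})\le pT\log q-\mathbb E_EH(a_E\mid U)\le(T/K+2)\,4\ell.$$
Hence $\rho_f+\rho_b\le0.8\rho+o(1)$.

Lemma 5.5, with $A=[1,T]$ and $Y$ constant, gives
$$\sum_tI(U;a_t\mid x_{-t})=\frac1p\sum_tI(U;x_t\mid x_{-t})=o(T).$$
Combining this with (1), (4) and (6),
$$R/\eta\ge\lambda/2-\rho-o(1)\ge0.4\lambda-o(1).$$
Fix $T$ so large that $\rho_f+\rho_b<\rho$ and $R>\eta\lambda/3\ge\eta\alpha/306$.

**Observability.** Delete latent states of zero stationary mass. Replace the latent transition matrix $P$ by $P'=(1-\zeta)P+\zeta\,\mathrm{Id}$. With probability $\zeta$, also replace each label by a new letter naming the current latent state. The chain remains stationary and has at most $KN^2(q+1)$ states. The matrix $P'$ is invertible for all but finitely many $\zeta$.

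Under any belief $b$ on $(a_t,s_t)$, the probability that $a_t=a$ and that $a_{t+1}$ names $s'$ is $\zeta\sum_sb(a,s)P'(s,s')$. These probabilities determine $b$, which is forward 1-observability. The reversed transition matrix is also invertible, which gives backward 1-observability. For fixed $T$ the regrets are continuous in $\zeta$, so both strict inequalities survive for small $\zeta$.

**SMACH's objective.** Let $\phi$ be a feature of $(a_{t:t+k},x_{t:t+k-1})$ with $\|\phi\|\le1$. Pinsker's inequality, the event that the whole window is revealed, and the chain rule give in turn
$$\begin{aligned}\mathbb E\big\|\mathbb E[\phi\mid x_{1:t-1}]-\mathbb E\phi\big\|^2&\le2I(a_{t:t+k};x_{1:t-1})\\&\le2^{k+2}I(x_{t:t+k};x_{1:t-1})\le2^{k+2}\sum_{j=t}^{t+k}I(x_j;x_{1:j-1}).\end{aligned}$$
The average over $t$ is $O_k(\rho)$. The backward case is symmetric. ∎

### B PROOF OF THEOREM 5.2

Use the polynomial shares, with $K=(2r+1)^d$ and $T=K+1$. Choose $r$ so that $\sqrt{4r}\le(2r+1)^{1/2+\epsilon/2}$, and then the least $d$ with $T\ge(\log q)/\rho$. By (3), $\rho_f\le\rho$. The chain stores its position and the $d$ polynomials on the current path, which takes $K^{O_\epsilon(1)}$ states.

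Any $r+1$ values of a node's polynomial determine its constant term, and any $r$ are independent of it. By induction, the revealed shares determine $\theta$ if the recursive majority of the reveal indicators is $1$, and are otherwise independent of $\theta$. A given leaf is pivotal for recursive majority with probability
$$\Big(\tbinom{2r}r4^{-r}\Big)^d\ge(4r)^{-d/2}\ge K^{-1/2-\epsilon/2}.$$

Fix a mask for which $t$ is pivotal and masked, and position $1$ is revealed. All labels are linear forms in independent uniform field elements. The form $\theta$ lies outside the span of the revealed shares, but enters the span when $a_t$ is added. Hence $a_t$ is uniform given the revealed shares, and is determined by them together with $\theta$.

On this mask the exact smoother has zero loss at $t$. A combiner sees only $x_{2:T}$, so its expected loss is at least $1/2$ for each of the three losses. On every other mask its excess risk is nonnegative. The overall excess risk is therefore at least $K^{-1/2-\epsilon/2}/8$. Since $K=O_\epsilon(1/\rho)$, this exceeds $\rho^{1/2+\epsilon}$ for small $\rho$. ∎

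### C PROOF OF THEOREM 5.3

**An ideal experiment.** Use the branching shares. Suppose first that the shape of the tree is revealed, and that each leaf bit is revealed with probability $\pi\le1/2$.

Let $Z_h$ be the likelihood ratio of an active root against an inactive root, for a subtree of height $h$. Then
$$Z_{h+1}=\prod_{i=1}^M\Big(1+\frac{Z_h^{(i)}-1}4\Big),$$
where the number of children satisfies $\mathbb Ey^M=1/(1-14(y-1))$ for $0\le y<15/14$. Under the inactive law, the $Z_h^{(i)}$ are independent copies of $Z_h$ with mean one, independent of $M$.

Let $\sigma_h=\mathbb E(Z_h-1)^2$ and $\kappa_h=\mathbb E(Z_h-1)^3$ under this law. Then $\sigma_0=2\pi/7$, $\kappa_0=0$, and, as long as the denominators are positive,
$$1+\sigma_{h+1}=\frac1{1-7\sigma_h/8},\qquad1+3\sigma_{h+1}+\kappa_{h+1}=\frac1{1-21\sigma_h/8-7\kappa_h/32}.\tag{7}$$

The first recursion is equivalent to $1/\sigma_{h+1}-7=\frac87(1/\sigma_h-7)$. At $\pi=(1-\beta)/2$ with $0<\beta<1$, it gives
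$$\sigma_d\le\frac{(7/8)^d}{7\beta}.\tag{8}$$

At $\pi=1/2$ it gives $\sigma_h=1/7$ for all $h$. The second recursion then preserves the bound $\kappa_h\le5/7$, because $32/15-10/7<5/7$.

Put $X=Z_d-1$. Since $X\ge-1$, we have $|X|^3\le X^3+2X^2$, so $\mathbb E|X|^3\le1$. By Cauchy–Schwarz, $\mathbb E|X|\ge(\mathbb EX^2)^2/\mathbb E|X|^3\ge1/49$. At $\pi=1/2$, the laws of the experiment under $\theta=0$ and $\theta=1$ are thus at total variation distance at least $1/98$.

**Encoding as a chain.** Traverse the tree with the tokens *open*, *close* and *leaf*. Write each token as a frame of $r$ copies followed by one bit, which is the leaf's bit or a dummy $0$. After the traversal, repeat *close* frames. Set
$$Q=3000\cdot14^d,\qquad r=\lceil\log_2(1000Q)\rceil,\qquad T=1+Q(r+1),$$
so that the trajectory holds $\theta$ and $Q$ frames.

The geometric law is memoryless: a node of positive height starts another child with probability $14/15$, whatever its history. The chain therefore needs only the current height, the number of active nodes on the current path, the position in the frame, and a bounded amount of further data. This takes $O(d^2r)=O(d^3)$ states.

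Let $\iota(\pi)$ be the mutual information between $\theta$ and the masked shares when each is revealed with probability $\pi$. The masked shares can be simulated from the ideal experiment. The information in that experiment is at most half the divergence of the active law from the inactive law, so $\iota\le\sigma_d/2$. With $\beta=2\cdot10^4(7/8)^d$ and $d$ large, (8) gives
$$\iota\big((1-\beta)/2\big)\le1/280000.$$

Now take $\pi=1/2$. The expected number of tokens is at most $3\cdot14^d$, so the traversal exceeds $Q$ frames with probability at most $1/1000$. Some frame has all $r$ token copies masked with probability at most $1/1000$. Outside these events, the ideal experiment can be recovered from the masked shares. Their two laws are therefore at distance at least $1/98-4/1000>1/200$, and Pinsker's inequality gives
$$\iota(1/2)\ge1/80000.$$

**From a sharp transition to regret.** By the mean value theorem, some $\pi_*\in[1/4,1/2]$ has $\iota'(\pi_*)=\Omega((8/7)^d)$. Independently replace each share by a sixth label, *blank*, with probability $1-2\pi_*$. The new information curve is $\tilde\iota(\pi)=\iota(2\pi_*\pi)$, so $\tilde\iota'(1/2)=\Omega((8/7)^d)$.

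Differentiating the expectation over revealed sets (the Margulis–Russo formula) gives, for the filters (2),
$$\tilde\iota'(1/2)=\sum_{t\ge2}I(\theta;a_t\mid x_{[2,T]\setminus t})=4TR.$$
The factor $4$ accounts for position $1$ being revealed and position $t$ being masked.

Choose the least $d$ with $T\ge1/\rho$. Then $\rho_f\le\rho$ by (3), and $T=\Theta(d\,14^d)=\Theta(1/\rho)$. Since $(8/7)^{20}>14$, we obtain $R\ge\rho^{19/20}$ for small $\rho$. ∎

### D PROOF OF LEMMA 5.4

Define
$$d_t=H(x_{t+1:T}\mid m_{t+1})-H(x_{t:T}\mid m_t)+H(x_t\mid m_t).$$
Since $m_{t+1}$ is a function of $(m_t,x_t)$, we have $d_t=I(m_t,x_t;x_{t+1:T}\mid m_{t+1})\ge0$. Telescoping gives $\sum_td_t=\sum_tH(x_t\mid m_t)-H(x_{1:T})=T\rho_f$.

The mutual information in the statement equals
$$H(x_{j:T}\mid m_j)-H(x_{i:T}\mid m_i)+H(x_{i:j-1}\mid m_i).$$
Each $m_t$ with $t\ge i$ is a function of $(m_i,x_{i:t-1})$, so the last term is at most $\sum_{t=i}^{j-1}H(x_t\mid m_t)$. The resulting expression is $\sum_{t=i}^{j-1}d_t$. ∎

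### E PROOF OF LEMMA 5.5

Let $b=(z_i,z_j)$. Given $b$, the vector $x_A$ is independent of $(U,Y)$, so $g\le H(b)\le2\nu$. Each summand in the lemma is at most $g$, so we may assume $g>0$.

Represent the sensor on $A$ by independent failure flags $\chi_t$ of mean $\eta$. A failed reading is drawn from $\mu$, and any other reading from $(P(\cdot\mid z_t)-\eta\mu)/(1-\eta)$. Change the mean of these flags to $\tau$, leaving everything outside $A$ unchanged, and put $\Gamma(\tau)=I_\tau(U;x_A\mid Y)$. The support of $(U,Y,x_A)$ is the same for all $\tau\in(0,1)$, so $\Gamma$ is smooth there.

**First derivative.** Give each position its own failure rate. Raising the rate at $t$ from $\tau$ to $\tau+\beta(1-\tau)$ amounts to replacing $x_t$ by a fresh sample from $\mu$ with probability $\beta$. Revealing whether this happened can only add information. The information therefore falls by at least $\beta I_\tau(U;x_t\mid x_{A\setminus t},Y)$. Summing the partial derivatives gives
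$$-\Gamma'(\tau)\ge\sum_{t\in A}I_\tau(U;x_t\mid x_{A\setminus t},Y)\ge0.\tag{9}$$

**Third derivative.** Let $\tau\in[\eta,3/4]$, so that $\omega=\tau(1-\tau)\ge\eta/4$. Let $S_k$ be the $k$th derivative in $\tau$ of the probability of the flag vector, divided by that probability. It equals $k!$ times the $k$th elementary symmetric polynomial in the independent centered variables $(\chi_t-\tau)/\omega$. Using $L\omega\ge1/4$,
$$\mathbb ES_k^2\le k!\,(L/\omega)^k,\qquad\mathbb ES_1^4\le3L^2/\omega^2+L/\omega^3\le7(L/\omega)^2.\tag{10}$$

Let $f$ be the mass function of $(U,Y,x_A)$, and $\bar f$ that of $(Y,x_A)$. Then
$$\Gamma=H(U\mid Y)+\sum f\log f-\sum\bar f\log\bar f,$$
and the first term does not depend on $\tau$. The ratios $f^{(k)}/f$ and $\bar f^{(k)}/\bar f$ are conditional expectations of $S_k$. Moreover
$$(f\log f)'''=f'''(1+\log f)+3f'f''/f-(f')^3/f^2.$$
Put $\Lambda=\log\frac{P(U\mid x_A,Y)}{P(U\mid Y)}$. Since $S_3$ has mean zero and is independent of $(U,Y)$, the Jensen and Cauchy–Schwarz inequalities give
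$$|\Gamma'''|\le\|S_3\|_2\|\Lambda\|_2+6\|S_1\|_2\|S_2\|_2+2\,\mathbb E|S_1|^3.\tag{11}$$

To bound $\Lambda$, note that $\mathbb Ee^{-\Lambda}\le1$. Also $P(x_A\mid U,Y)$ is the conditional mean of $P(x_A\mid b)$, so Jensen's inequality gives
$$\mathbb Ee^\Lambda\le\mathbb E\sum_{x_A}\frac{P(x_A\mid b)^2}{P(x_A\mid Y)}=\mathbb E_Y\sum_b\sum_{x_A}P(b\mid x_A,Y)P(x_A\mid b)\le n^2.$$
Thus $\mathbb Ee^{|\Lambda|}\le n^2+1$, and integrating the resulting tail bound gives $\|\Lambda\|_2=O(\nu)$. By (10) and (11),
$$M_3:=\sup_{[\eta,3/4]}|\Gamma'''|=O\big(\nu(L/\eta)^{3/2}\big).$$

**Interpolation.** We finish with a Landau–Kolmogorov argument. For $0<\Delta\le1/8$, Taylor's theorem gives
$$-\Gamma'(\eta)\le\frac{3\Gamma(\eta)-4\Gamma(\eta+\Delta)+\Gamma(\eta+2\Delta)}{2\Delta}+\Delta^2M_3\le\frac{3g}{2\Delta}+\Delta^2M_3.$$
The second step uses that $\Gamma$ is nonnegative and nonincreasing. Take $\Delta=\frac18\sqrt{\eta/L}\,(g/2\nu)^{1/3}$ and apply (9). ∎

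### F PROOF OF THEOREM 5.6

We may assume $\rho>0$, since the case $\rho=0$ follows by taking a limit. We always have $R^\circ\le\nu$, which proves the claim when $\rho\ge\eta\nu$. Assume then that $\rho<\eta\nu$, and let $K$ be the power of two in $[\nu/\rho,2\nu/\rho)$. Note that $K\ge1/\eta$.

For each power of two $L$, let $\mathcal P_L$ partition $[1,T]$ into consecutive intervals of length $L$, the last possibly shorter. Define
$$\Phi_L=\sum_{A=[i,j]\in\mathcal P_L}\ \sum_{t\in A}H(x_t\mid m_i,x_{A\setminus t},v_{j+1}).$$
For $L\ge T$ this equals $\Phi_\infty=\sum_tH(x_t\mid x_{-t})$. For $L<T$ there are at most $2T/L$ intervals. We must bound $TR^\circ=\Phi_1-\Phi_\infty$.

**The largest scale.** If $K<T$, apply Lemma 5.5 to each $A=[i,j]\in\mathcal P_K$, with $U$ the observations outside $A$ and $Y=(m_i,v_{j+1})$. This gives
$$\Phi_K-\Phi_\infty=O\big((T/K)\,\nu\sqrt{K/\eta}\big)=O\big(T\sqrt{\rho\nu/\eta}\big).$$
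If $K\ge T$, the difference is zero.

**Smaller scales.** Let $L<\min\{K,T\}$. Suppose $[i,k]\in\mathcal P_{2L}$ splits into $[i,j-1]$ and $A=[j,k]$. Put
$$U_A=(m_i,x_{i:j-1}),\qquad Y_A=(m_j,v_{k+1}).$$
Since $m_j$ is a function of $U_A$, the positions in $A$ contribute exactly $\sum_{t\in A}I(U_A;x_t\mid x_{A\setminus t},Y_A)$ to $\Phi_L-\Phi_{2L}$. Since $v_{k+1}$ is a function of $x_{k+1:T}$, Lemma 5.4 gives
$$g_A:=I(U_A;x_A\mid Y_A)\le I(U_A;x_{j:T}\mid m_j)\le\sum_{t=i}^{j-1}d_t.$$
Left halves are treated symmetrically using the backward filter. An interval that does not split contributes zero. At a fixed scale each $d_t$ is charged at most once, and likewise for the backward filter, so $\sum_Ag_A\le T\rho$.

If $L<1/\eta$, bound each summand by $g_A$ to get $\Phi_L-\Phi_{2L}\le LT\rho$. These scales contribute at most $2T\rho/\eta\le2T\sqrt{\rho\nu/\eta}$ in total.

If $L\ge1/\eta$, Lemma 5.5 and Hölder's inequality give
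$$\Phi_L-\Phi_{2L}=O\Big(\sqrt{L/\eta}\,\nu^{1/3}(T\rho)^{2/3}(T/L)^{1/3}\Big)=O\big(T\eta^{-1/2}\nu^{1/3}\rho^{2/3}L^{1/6}\big).$$
The sum over powers of two $L<K$ is $O(T\sqrt{\rho\nu/\eta})$. This proves the bound on $R^\circ$, and (1) gives the bound on $R$. ∎

### G PROOF OF COROLLARY 5.7

Let $\kappa$ be the least entry of $W$. The sensor is $\min\{\kappa,1/2\}$-noisy, with $\mu$ uniform.

Put $\pi_t=P(x_t=\cdot\mid x_{1:t-1})$ and $\bar\pi_t=\mathbb E[\pi_t\mid m_t]$. All entries of $\bar\pi_t$ are at least $\kappa$. Bounding relative entropy by $\chi^2$ divergence gives
$$I(x_t;x_{1:t-1}\mid m_t)\le\kappa^{-1}\mathbb E\|\pi_t-\bar\pi_t\|^2\le\kappa^{-1}\mathbb E\|m_t^*-m_t\|^2,$$
where $m_t^*$ is the exact predictive state. The last step holds because $\pi_t$ is a subvector of $m_t^*$, and $\bar\pi_t$ is its best approximation by a function of $m_t$.

By orthogonality of conditional expectation, the time average of $\mathbb E\|m_t^*-m_t\|^2$ is at most $\epsilon_m-\delta_m$. The same argument applies backward, so
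$$\rho_f+\rho_b\le\kappa^{-1}\big((\epsilon_m-\delta_m)+(\epsilon_v-\delta_v)\big).$$

We pass from observations to labels by inverting the sensor, as in Weissman et al. [2005]. Let $b_t=P(a_t=\cdot\mid x_{-t})$ and $\bar b_t=P(a_t=\cdot\mid m_t,v_{t+1})$. The corresponding laws of $x_t$ are $b_tW$ and $\bar b_tW$. Pinsker's inequality and the independence of the rows of $W$ give
$$\frac1T\sum_t\mathbb E\|b_t-\bar b_t\|^2=O_W(R^\circ).$$
Updating these two beliefs on $x_t$ yields the exact smoother and the best combiner. The update is $O_W(1)$-Lipschitz, since its normalizer is at least $\kappa$. The excess squared loss is the mean squared distance between the updated beliefs, so it is $O_W(R^\circ)$. Theorem 5.6 completes the proof. ∎
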